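# ON CHOOSING AMONG ALL KERNEL ESTIMATES OF A PROBABILITY DENSITY FUNCTION

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Every function $K$ turns a sample $X_1,\dots,X_n$ from a density $f$ into an estimate

$$f_{n,K}(x)=\frac1n\sum_{j=1}^n K(x-X_j), \tag{0.1}$$

the bandwidth being absorbed in $K$. The best $K$ depends on $f$. Can one, from the sample alone, do as well as the best $K$?

Parzen [11], following Rosenblatt [13], established the basic properties of these estimates and of their modes, and expressly set aside the choice among them. Most later answers confine $K$ to a restricted family. Stone [15], Devroye and Lugosi [3], and Goldenshluger and Lepski [7] select bandwidths, in $L_2$, $L_1$ and $L_p$ respectively. Families with a finite-dimensional parameter are treated in [6], and kernels with unimodal Fourier transform by Dalelane [2]. In $L_2$ no such restriction is needed: the best kernel is explicit (Watson and Leadbetter [16]), and thresholding imitates it up to a logarithm (Donoho and Johnstone [5], for Gaussian noise). For the pointwise recovery of a signal in Gaussian noise, Juditsky and Nemirovski [9] compete with arbitrary filters at a cost polynomial in the norm of the filter, and Harchaoui et al. [8] show that such a cost is necessary.

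In this paper the question is answered for all kernels and every $L_p$ norm. We consider densities on the circle or torus that are bounded by a known constant. A little regularity is also needed. A Hölder condition of any given order suffices, even with a constant that grows like a given power of $n$. Let $R$ be the $L_p$ risk of the best kernel for $f$, increased by $n^{-1/2}$. We construct an estimate, depending on $p$, whose risk at every such $f$ exceeds $R$ by at most the factor in the second column of Table 1. No estimate can guarantee a factor smaller than that in the third column. The polynomial lower bounds are proved for $R$ between the orders $n^{-1/2}$ and $n^{-2/5}$.

TABLE 1. *The price of not knowing the best kernel, apart from constants*

| Norm | Sufficient | Necessary |
|---|---|---|
| $1\le p<2$ | $(\log n)^{1/2}(n^{1/2}R)^{(2-p)/(3p-2)}$ | $(n^{1/2}R)^{(2-p)/(3p-2)}$ |
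| $2\le p<4$ | $(\log n)^{1/2}$ | $(\log n)^{1/2}$ |
| $p=4$ | $\log n$ | $(\log n)^{1/2}$ |
| $4<p\le\infty$ | $(\log n)(n^{1/2}R)^{1-4/p}$ | $(n^{1/2}R)^{1-4/p}$ |

Thus *the best of all kernel estimates can be matched within a power of $\log n$, uniformly over these densities, if and only if $2\le p\le4$.*

For other $p$ the obstruction lies in $\int|K|$, which Parzen required to be finite. We show that all kernels with $\int|K|\le A$ can be matched within a factor $A^2\log^2 n$ in every $L_p$, the uniform norm included. A corresponding bound is given for the mode. The estimates are theoretical, and no efficient way of computing them is claimed.

Several methods are borrowed. Minimizing a functional over a confidence region is in the spirit of Donoho [4], and testing on level sets is due to Yatracos [17]. The sampling argument is Maurey's (see Pisier [12]). Lemma 3b adapts the chaining argument of Rudelson and Vershynin [14], with each link estimated separately as in Bartl and Mendelson [1]. Comparing two kernels through their convolution comes from [6] and [7]. The testing arguments of Section 4 are of the standard kind (see Le Cam [10]).

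**1. A rule of selection.** The observations lie on the torus $(\mathbb R/\mathbb Z)^d$. Integrals are taken with respect to Lebesgue measure, and $|E|$ is the measure of $E$. A density and a kernel on $\mathbb R^d$ that both vanish outside $[-\frac14,\frac14]^d$ can be carried to the torus without changing the error of (0.1).

Fix integers $n,T\ge2$ and numbers $M\ge2$, $1\le p\le\infty$ and $1\le A\le\infty$. Let $\mathcal F$ be the set of densities bounded by $M$, and put

$$\epsilon=n^{-1/2},\qquad \ell=d\log(dnT). \tag{1.1}$$

The letters $C,c$ denote positive constants depending only on $p$ and $M$.

Let $\Gamma=\{u\in\mathbb Z^d:\max_i|u_i|<T\}$, and let $\mathcal P$ be the space of real trigonometric polynomials with frequencies in $\Gamma$. Note that $\#\Gamma\le e^\ell$ and $e^\ell\ge2n\ge4$. Fourier coefficients are marked by a circumflex. The Fejér kernel $F_T\in\mathcal P$ is the probability density with $\hat F_T(u)=\prod_i(1-|u_i|/T)_+$.

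A *kernel* is any real $K\in L_2$. Its risk is the $L_p$ norm of its pointwise root mean square error,

$$\rho(K,f)=\big\|\{E|f_{n,K}-f|^2\}^{1/2}\big\|_p . \tag{1.2}$$

For $p\ge2$, Minkowski's inequality gives $\rho(K,f)\le E^{1/2}\|f_{n,K}-f\|_p^2$, so our upper bounds hold also with the latter risk. Separating bias and variance, we have

$$\rho(K,f)\le\|K*f-f\|_p+\epsilon M^{1/2}\|K\|_2 . \tag{1.3}$$

Our standard of comparison is

$$R_A(f)=\inf_{\|K\|_1\le A}\rho(K,f)+\epsilon+\|F_T*f-f\|_p,\qquad R(f)=R_\infty(f). \tag{1.4}$$

Under a Hölder condition of order $\alpha\le1$ with constant $H$, the last term is $O(HT^{-\alpha/2})$ for fixed $d$. If $H$ is at most a power of $n$, this term is $O(\epsilon)$ for $T$ a suitable power of $n$, and then $\ell$ has the order of $\log n$. Theorem 4B shows that the term cannot be omitted.

It is easier to work with

$$Q(f)=\epsilon+\inf\{\|K*f-f\|_p+\epsilon\|K\|_2:\ K\in\mathcal P,\ \|K\|_1\le A\}. \tag{1.5}$$

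LEMMA 1a. *For $f\in\mathcal F$, $Q(f)\le CR_A(f)$.*

PROOF. Let $\|K\|_1\le A$ and $\rho=\rho(K,f)$. Clearly $\|K*f-f\|_p\le\rho$. The function $v(x)=E[K(x-X_1)^2]$ is at most $M\|K\|_2^2$ and has integral $\|K\|_2^2$. Hence $\int v^{1/2}\ge M^{-1/2}\|K\|_2$. Also $v=n\operatorname{Var}f_{n,K}+(K*f)^2$, so $\epsilon\int v^{1/2}\le\rho+\epsilon(1+\rho)$. Therefore $\epsilon\|K\|_2\le M^{1/2}(2\rho+\epsilon)$.

Now replace $K$ by $F_T*K\in\mathcal P$. This increases neither $\|K\|_1$ nor $\|K\|_2$, and adds at most $\|F_T*f-f\|_p$ to the norm of the bias. ∎

LEMMA 1b. *For $s=1,\dots,n$, let $\Phi_s$ be a set of at most $e^{5s\ell}$ real functions in $L_2$. There is a set $\mathcal C\subset\mathcal F$, determined by the sample and taking finitely many values, with two properties. First, $P[f\in\mathcal C]\ge1-1/n$ whenever the true density $f$ is in $\mathcal F$. Second, every difference $D$ of two members of $\mathcal C$ satisfies*

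$$\Big|\int\phi D\Big|\le\delta s^{1/2}\|\phi\|_2,\qquad \delta=30(M\ell/n)^{1/2}, \tag{1.6}$$

*for every multiple $\phi$ of a member of $\Phi_s$. For $s>n$, (1.6) holds for every $\phi\in L_2$.*

PROOF. Consider $s\le n$ and a nonzero $\phi\in\Phi_s$, normalized so that $\|\phi\|_2=1$. Put $\eta=(8Ms\ell/n)^{1/2}$ and $\psi=\phi\,1\{|\phi|\le M/\eta\}$. For every $g\in\mathcal F$,

$$\int|\phi-\psi|\,g\le(\eta/M)\int\phi^2g\le\eta .$$

The variable $\psi(X_1)$ has variance at most $M$ and lies within $2M/\eta$ of its mean. By Bernstein's inequality, the sample mean of $\psi$ is within $3\eta$ of $\int\psi f$, except with probability at most $2e^{-8s\ell}$.

Round this sample mean to the nearest multiple of $\eta$. Let $\mathcal C$ consist of the $g\in\mathcal F$ for which $\int\psi g$ is within $4\eta$ of the rounded value, for every pair $(s,\phi)$. Only finitely many sets $\mathcal C$ can occur, and

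$$P[f\notin\mathcal C]\le\sum_{s\le n}2e^{-3s\ell}\le 1/n .$$

A difference of two members satisfies $|\int\phi D|\le10\eta\le\delta s^{1/2}$. The last assertion follows from Schwarz's inequality, since $\|D\|_2\le2M^{1/2}$. ∎

The sets $\Phi_s$ will be specified in each section. The estimate $f_n^*$ is always obtained by one rule: *among the densities compatible with the sample, take one that is nearly the easiest to estimate by a kernel.* That is, choose $f_n^*\in\mathcal C$ with

$$Q(f_n^*)\le2\inf_{g\in\mathcal C}Q(g), \tag{1.7}$$

and put $f_n^*=1$ if $\mathcal C$ is empty. Since $\mathcal C$ takes finitely many values, this is measurable.

Suppose that $f\in\mathcal C$. Write $g=f_n^*$, $D=f-g$, $r=2Q(f)$ and $k=nr^2$. By (1.5) and (1.7), there are $K,L\in\mathcal P$, with $L_1$ norms at most $A$, such that

$$\|K*f-f\|_p\le r,\qquad\|L*g-g\|_p\le r,\qquad\|K\|_2^2\le k,\qquad\|L\|_2^2\le k. \tag{1.8}$$

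We always have $\|f-f_n^*\|_\infty\le M$. Hence the event $f\notin\mathcal C$ adds at most $M\epsilon$ to the root mean square error, and if $r>1$ the error is at most $Mr$. Both quantities are at most $CR_A(f)$. It therefore remains to bound $\|D\|_p$ under (1.6) and (1.8), with $1\le k\le n$.

**2. Comparison with all kernels.** In this section $A=\infty$. Define

$$\gamma=\begin{cases}(2-p)/(3p-2),&1\le p<2,\\ 0,&2\le p\le4,\\ 1-4/p,&4<p\le\infty.\end{cases} \tag{2.1}$$

Let $\mathcal B$ be the basis of $\mathcal P$ formed by the constant 1 and the functions $\cos2\pi u\cdot x$ and $\sin2\pi u\cdot x$, one $u$ being taken from each nonzero pair $\pm u$. Let $\mathcal W_s$ be the set of combinations of at most $s$ members of $\mathcal B$ with integer coefficients in $[-4n,4n]$. Then $\#\mathcal W_s\le(9ne^\ell)^s\le e^{4s\ell}$. We take for $\Phi_s$ the functions

$$w,\qquad 1\{w>0\},\qquad\text{and, if }p<2,\quad|w|^{p-1}\operatorname{sgn}w,\qquad w\in\mathcal W_s. \tag{2.2}$$

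THEOREM 2A. *Comparison with the best kernel. For every $f\in\mathcal F$,*

$$E^{1/2}\|f_n^*-f\|_p^2\le C\,\ell^{\,\tau}\,R(f)\,\{n^{1/2}R(f)\}^{\gamma}, \tag{2.3}$$

*where $\tau=\frac12$ for $p<4$ and $\tau=1$ for $p\ge4$.*

REMARK. For $p>2$ this cannot be obtained by discarding small Fourier coefficients. The density $1+\epsilon\sum_{u=1}^k\cos2\pi ux$, with $k\le n^{1/2}$, has a kernel of risk $O(\epsilon k^{1/2})$. Its nonconstant coefficients are no larger than their sampling errors, yet discarding them causes an error of order $\epsilon k^{1-1/p}$.

The exponent 4 arises in the following lemma. A level set of height $\lambda$ can be described with about $\lambda^{-2}$ terms, and testing on that set supplies a second factor $\lambda^{-2}$.

LEMMA 2a. *Let $2\le p<\infty$, and let $D$ satisfy (1.6) for the functions (2.2). Suppose $D=w+b$, where $w\in\mathcal P$ and the coefficients of $w$ in $\mathcal B$ have absolute sum at most $a$, with $a\ge\delta$. Put $\lambda_0=(a\delta)^{1/2}$ and $z=(a/\delta)^{1/2}$. Then*

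$$\|w\|_p^p\le C\|b\|_p^p+C\lambda_0^p\Big\{1+\int_1^z t^{p-5}\log(et)\,dt\Big\}. \tag{2.4}$$

PROOF. Fix $\lambda$ with $\lambda_0\le\lambda\le a$, and let

$$s=\big\lceil2048\,(a/\lambda)^2\log(e\lambda/\lambda_0)\big\rceil .$$

The function $w/a$ is the mean of a random function with values in $\pm\mathcal B\cup\{0\}$. Take independent copies $\chi_1,\dots,\chi_s$, and put $w_1=(a/s)\sum\chi_i$ and $\xi=w_1-w$. By Hoeffding's inequality, $P[|\xi(x)|>t]\le2\exp(-st^2/2a^2)$ for each $x$. Integrating over $t>\lambda/16$ and over $x$, we see that the $\chi_i$ can be fixed so that

$$\int\Big(|\xi|-\frac\lambda{16}\Big)_+\le\frac{32a^2}{s\lambda}\exp\Big(-\frac{s\lambda^2}{512a^2}\Big)\le\frac\lambda{64}\Big(\frac{\lambda_0}\lambda\Big)^4. \tag{2.5}$$

Since $a/s\le\lambda/2048$, there is an integer $j\le s$ with $\lambda/2\le aj/s\le5\lambda/8$. Let $G=\{w_1>aj/s\}$. The set $\{w>\lambda\}$ is contained in $G\cup\{|\xi|>3\lambda/8\}$, so (2.5) gives

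$$|\{w>\lambda\}|\le|G|+(\lambda_0/\lambda)^4. \tag{2.6}$$

If $s+1\le n$, then $\sum\chi_i-j\in\mathcal W_{s+1}$, and so $1_G\in\Phi_{s+1}$. Thus (1.6) applies to $1_G$ with index $s+1$, whether or not $s+1\le n$. It yields

$$\int_G D\le\delta\{(s+1)|G|\}^{1/2}\le\frac\lambda{16}|G|+\frac{4\delta^2(s+1)}\lambda .$$

On $G$ we have $\lambda/2\le w_1=D-b+\xi$. Consequently

$$\frac\lambda2|G|\le\Big(\frac\lambda{16}+\frac\lambda8+\frac\lambda{16}\Big)|G|+\frac{4\delta^2(s+1)}\lambda+\int\Big(|b|-\frac\lambda8\Big)_++\frac\lambda{64}\Big(\frac{\lambda_0}\lambda\Big)^4 .$$

Solve this for $|G|$, insert the result in (2.6), and use $a^2\delta^2=\lambda_0^4$. The same argument applies to $-w$, and we obtain

$$|\{|w|>\lambda\}|\le C\Big(\frac{\lambda_0}\lambda\Big)^4\log\frac{e\lambda}{\lambda_0}+\frac8\lambda\int\Big(|b|-\frac\lambda8\Big)_+ . \tag{2.7}$$

The left side is at most 1 for $\lambda<\lambda_0$ and vanishes for $\lambda>a$. Multiply by $p\lambda^{p-1}$ and integrate. The last term contributes at most $8^p\|b\|_p^p/(p-1)$, and (2.4) follows. ∎

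PROOF OF THEOREM 2A. We use the notation of (1.8). Put $b_f=f-K*f$ and $b_g=g-L*g$, and write

$$D=w+b,\qquad w=K*f-L*g\in\mathcal P,\qquad b=b_f-b_g,\qquad\|b\|_p\le2r .$$

Let $S$ be the set of $u$ at which $|\hat K(u)|>\frac12$ or $|\hat L(u)|>\frac12$. It is a symmetric subset of $\Gamma$ with at most $8k$ elements. Outside $S$ we have $\hat K\hat f=\hat K\hat b_f/(1-\hat K)$, and likewise for $g$. Hence

$$|\hat w(u)|\le2|\hat K(u)\hat b_f(u)|+2|\hat L(u)\hat b_g(u)|,\qquad u\notin S .$$

Define $q=1$ for $p\ge2$. For $p<2$ define $q$ by $1/q=1/2+1/p'$, where $p'$ is conjugate to $p$; then $q=1+\gamma\le2$. Hölder's inequality, with Parseval's identity if $p\ge2$ and the Hausdorff–Young inequality if $p<2$, gives

$$\Big(\sum_{u\notin S}|\hat w(u)|^q\Big)^{1/q}\le4k^{1/2}r=4k\epsilon. \tag{2.8}$$

*The case $p\ge2$.* Applying (1.6) with $s=1$ to sines and cosines, we find $|\hat D(u)|\le\delta$ on $\Gamma$. Therefore

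$$\sum_{u\in S}|\hat w(u)|\le8k\delta+(8k)^{1/2}\|b\|_2\le14k\delta .$$

With (2.8) this gives $\sum|\hat w(u)|\le18k\delta$. Passing to the real basis costs a factor $\sqrt2$, so we may take $a=26k\delta$ in Lemma 2a. Then

$$\lambda_0\le C\ell^{1/2}r,\qquad z=(26k)^{1/2},\qquad\log(ez)\le C\ell .$$

For $p<4$ the integral in (2.4) is bounded, and so $\|D\|_p\le C\ell^{1/2}r$. For $4\le p<\infty$ it is at most $z^{p-4}\log^2(ez)$, and so $\|D\|_p\le C\ell rk^{\gamma/2}$. For $p=\infty$ we have directly $\|D\|_\infty\le a+2r\le C\ell^{1/2}rk^{1/2}$.

*The case $p<2$.* Put $J=k^q\ge k$, and adjoin to $S$ all $u$ with $|\hat w(u)|>\epsilon$. By (2.8) the enlarged set $S'$ has at most $24J$ elements, and

$$\sum_{u\notin S'}|\hat w(u)|^2\le\epsilon^{2-q}(4k\epsilon)^q\le16J\epsilon^2 .$$

Retain the part of $w$ with frequencies in $S'$, and round its real coefficients toward zero to multiples of $\epsilon$. Call the result $w_2$. These coefficients are at most $4n^{1/2}$ in absolute value, since $|\hat w|\le|\hat K|+|\hat L|\le2k^{1/2}$. Hence $w_2/\epsilon\in\mathcal W_s$ with $s=\lfloor24J\rfloor$, and

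$$\|D-w_2\|_p\le2r+\|w-w_2\|_2\le11\epsilon J^{1/2}.$$

Let $\phi=|w_2|^{p-1}\operatorname{sgn}w_2$. Since $p'>2$, we have $\|\phi\|_2\le\|\phi\|_{p'}\le\|w_2\|_p^{p-1}$. By (1.6),

$$\|w_2\|_p^p=\int\phi D-\int\phi(D-w_2)\le(\delta s^{1/2}+11\epsilon J^{1/2})\|w_2\|_p^{p-1}.$$

Thus $\|D\|_p\le C\delta J^{1/2}\le C\ell^{1/2}rk^{\gamma/2}$.

In both cases (2.3) follows from $k=nr^2$ and Lemma 1a. ∎

The risk $\rho(\kappa,f)$ of a general linear estimate $n^{-1}\sum\kappa(x,X_j)$, with $\kappa$ square integrable, is defined as in (1.2).

COROLLARY 2A. *Let $2\le p\le4$. The single estimate $f_n^*$ satisfies*

$$\sup_{f\in\mathcal G}E^{1/2}\|f_n^*-f\|_p^2\le C\ell^{\,\tau}\Big\{\inf_\kappa\sup_{f\in\mathcal G}\rho(\kappa,f)+\epsilon\Big\} \tag{2.9}$$

*for every translation invariant class $\mathcal G\subset\mathcal F$ on which $\|F_T*f-f\|_p\le\epsilon$.*

PROOF. Each function $\kappa(x+t,y+t)$ has the same maximum risk over $\mathcal G$ as $\kappa$. Their average over $t$ has the form $K(x-y)$, and by Minkowski's inequality its maximum risk is no greater. Apply (2.3). ∎

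**3. Uniform error and kernels of bounded absolute integral.** We now take $A$ finite and use different sets $\Phi_s$, described below.

THEOREM 3A. *Comparison in every norm. Let $1\le p\le\infty$ and $1\le A<\infty$. For every $f\in\mathcal F$,*

$$E^{1/2}\|f_n^*-f\|_p^2\le CA^2\ell^2R_A(f). \tag{3.1}$$

*Moreover, the sample determines a kernel $K^*$ with $\|K^*\|_1\le A$ such that, with probability at least $1-1/n$,*

$$\rho(K^*,f)\le CA^3\ell^2R_A(f). \tag{3.2}$$

*Here $\rho(K^*,f)$ is the risk of $K^*$ on a new sample of size $n$.*

The kernels themselves are too numerous to serve as test functions. We shall see that their pairwise convolutions are not.

LEMMA 3a. *Let $1\le s\le n$. Any set $\mathcal K\subset\{K\in\mathcal P:\|K\|_1\le A\}$ has a subset $\mathcal N$ of at most $e^{2s\ell}$ elements such that, for each $K\in\mathcal K$, some $K_1\in\mathcal N$ satisfies*

$$\max_u|\hat K(u)-\hat K_1(u)|\le14A(\ell/s)^{1/2}. \tag{3.3}$$

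PROOF. The grid of mesh $1/(dnT)$ has $e^\ell$ points. Moving the mass of $K(x)\,dx$ to the nearest grid points changes each Fourier coefficient in $\Gamma$ by at most $\pi A/n$. The resulting measure is the mean of a random measure that is either zero or a mass $\pm A$ at a grid point.

Average $s$ independent copies of this random measure. By Hoeffding's inequality, the real or imaginary part of a given coefficient deviates from its mean by more than $A(6\ell/s)^{1/2}$ with probability at most $2e^{-3\ell}$. As $4e^{-2\ell}<1$, some such average has coefficients within $7A(\ell/s)^{1/2}$ of $\hat K$ throughout $\Gamma$.

There are at most $(2e^\ell+1)^s\le e^{2s\ell}$ averages. For each, select a member of $\mathcal K$ within this distance of it, if there is one. The selected kernels form $\mathcal N$. ∎

For use in Section 5, we let $\partial$ denote either the identity or, when $d=1$, differentiation. For each power of two $V$ in $[1,2n^{1/2}]$, put

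$$\mathcal K_V=\{K\in\mathcal P:\|K\|_1\le A,\ \|\partial K\|_2\le V\}.$$

For $s=1,2,4,\dots$ not exceeding $n$, let $\mathcal N_{V,s}\subset\mathcal K_V$ be given by Lemma 3a, and put $\mathcal N_{V,1/2}=\{0\}$. For these $s$, let $\Phi_s$ consist of the functions

$$y\mapsto\{\partial(K*K-L*L)\}(-y),\qquad K\in\mathcal N_{V,s},\quad L\in\mathcal N_{V,s/2}, \tag{3.4}$$

for all $V$. For other $s$ let $\Phi_s$ be empty. There are at most $e^\ell$ values of $V$, so Lemma 1b applies.

LEMMA 3b. *If $D$ satisfies (1.6) for the functions (3.4), then for all $K,L\in\mathcal K_V$,*

$$\|\partial(K*L)*D\|_\infty\le CA\ell^2\epsilon V. \tag{3.5}$$

PROOF. Let $m$ be the least integer with $2^m>n$. Put $K_{-1}=0$ and $K_m=K$. For $0\le j<m$, let $K_j\in\mathcal N_{V,2^j}$ approximate $K$ as in (3.3). Then $\partial(K*K)$ is the sum, over $0\le j\le m$, of

$$\partial(K_j*K_j-K_{j-1}*K_{j-1})=(K_j-K_{j-1})*\partial(K_j+K_{j-1}).$$

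Every $K_j$ lies in $\mathcal K_V$. By Parseval's identity and (3.3), the $j$th term therefore has $L_2$ norm at most $68AV(\ell2^{-j})^{1/2}$. By (1.6) with $s=2^j$, its convolution with $D$ is at most $68AV\delta\ell^{1/2}$ in absolute value at the origin. For $j=m$ this uses the last assertion of Lemma 1b. There are $m+1\le3\ell$ terms, so

$$|\{\partial(K*K)*D\}(0)|\le CA\ell^2\epsilon V .$$

Since $\mathcal K_V$ is closed under translation, the same bound holds at every point. Finally $K*L=K_+*K_+-K_-*K_-$, where $K_\pm=(K\pm L)/2\in\mathcal K_V$. ∎

PROOF OF THEOREM 3A. Here $\partial$ is the identity. Take $K,L$ as in (1.8) and choose $V$ with $k^{1/2}\le V\le2k^{1/2}$. Then $K,L\in\mathcal K_V$ and $\epsilon V\le2r$. Write $\mathsf K,\mathsf L$ for the operators of convolution with $K,L$. They commute, and have norm at most $A$ on $L_p$. Multiplying out shows that

$$I=(I+\mathsf K+\mathsf L)(I-\mathsf K)(I-\mathsf L)+(I-\mathsf L)\mathsf K^2+(I-\mathsf K)\mathsf L^2+\mathsf K\mathsf L. \tag{3.6}$$

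Apply this to $D=f-g$. By (1.8),

$$\|(I-\mathsf K)(I-\mathsf L)D\|_p\le\|(I-\mathsf L)(I-\mathsf K)f\|_p+\|(I-\mathsf K)(I-\mathsf L)g\|_p\le2(1+A)r .$$

The other three terms are bounded by (3.5). Hence

$$\|D\|_p\le2(1+2A)(1+A)r+(3+2A)CA\ell^2r\le CA^2\ell^2r, \tag{3.7}$$

which proves (3.1).

For each value $g$ of $f_n^*$, fix $K^*\in\mathcal P$ with $\|K^*\|_1\le A$ and $\|K^**g-g\|_p+\epsilon\|K^*\|_2\le Q(g)$. When $f\in\mathcal C$, (1.3) gives

$$\rho(K^*,f)\le r+(1+A)\|D\|_p+M^{1/2}r .$$

Now (3.2) follows from (3.7), which holds trivially if $r>1$. ∎

To illustrate the scope of the theorem, write $\Delta_y^mf(x)=\sum_{j=0}^m(-1)^j\binom mj f(x-jy)$.

COROLLARY 3A. *Let $A=2^m$. For every $f\in\mathcal F$ and every set $G$ of positive measure,*

$$E^{1/2}\|f_n^*-f\|_p^2\le C8^m\ell^2\Big\{\sup_{y\in G}\|\Delta_y^mf\|_p+(n|G|)^{-1/2}+\|F_T*f-f\|_p\Big\}. \tag{3.8}$$

PROOF. Let $Y$ be uniform on $G$. The Fourier coefficients of the law of $jY$ form a subfamily of those of $Y$. So $jY$ has a density $\mu_j$ with $\|\mu_j\|_2\le|G|^{-1/2}$. The kernel $K=\sum_{j=1}^m(-1)^{j+1}\binom mj\mu_j$ satisfies $\|K\|_1\le2^m$ and $f-K*f=E[\Delta_Y^mf]$. Apply (1.3) and (3.1). ∎

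The shape of $G$ plays no part. Small cubes give the usual rates under smoothness conditions, up to logarithms, and rotated boxes give anisotropic rates with unknown axes. Scattered sets exploit periods or approximate periods of $f$.

**4. Limits for the price of selection.** In this section $d=1$ and $M=2$. The examples extend to any $d$ as functions of the first coordinate.

We twice use the following fact. Suppose a finite family of densities lies at distance at least $\Delta$ from the uniform density. Let $f,f'$ be drawn independently from some distribution on the family. If

$$E\Big(\int ff'\Big)^n\le2, \tag{4.1}$$

then every estimate has expected error at least $\Delta/8$, either at the uniform density or at some member of the family.

Indeed, (4.1) says that the $\chi^2$ divergence of the mixed law of the sample from the uniform law is at most 1. Their total variation distance is then at most $\frac12$. Consider the test that rejects uniformity when the estimate is at distance at least $\Delta/2$ from 1. It errs with probability at least $\frac14$ under one of the two laws, and whenever it errs the estimate is in error by at least $\Delta/2$.

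THEOREM 4A. *Necessity of the exponent $\gamma$. Let $p<2$ or $p>4$, and let $k$ be an integer with $1\le k\le n^{1/5}$. There is a finite set $\mathcal G\subset\mathcal F$ with the following properties.*

(i) *Each $f\in\mathcal G$ has a bounded even kernel $K$ with*

$$\int K=1,\qquad\|K\|_1\le(3k)^{1/2},\qquad\rho(K,f)\le4(k/n)^{1/2}.$$

*If $T\ge n$, then $R_A(f)\le7(k/n)^{1/2}$ for all $A\ge(3k)^{1/2}$.*

(ii) *Every estimate $\tilde f$ satisfies*

$$\max_{f\in\mathcal G}E\|\tilde f-f\|_p\ge c\,(k/n)^{1/2}k^{\gamma/2}. \tag{4.2}$$

REMARK. With $k=\lfloor n^{1/5}\rfloor$, the price is at least $cn^{\gamma/10}$. The theorem also shows that $A^2$ in (3.1) cannot be replaced by a power of $A$ smaller than $A^\gamma$. We do not determine the exact power.

PROOF. Every density used below has degree at most $2n^{2/5}$ and satisfies $\sum_{u\ne0}|\hat f(u)|\le1$. Hence $\|F_T*f-f\|_\infty\le2\epsilon$ for $T\ge n$, and the second assertion of (i) follows from the first.

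*The case $p>4$.* Choose $u_j$ uniformly from $\{(j-1)k+1,\dots,jk\}$, independently for $j=1,\dots,k$, and put

$$f=1+\epsilon\sum_{j=1}^k\cos2\pi u_jx .$$

Let $\mathcal G$ consist of these densities and the uniform one. For the latter take $K=1$. For the others, $K=1+2\sum\cos2\pi u_jx$ has no bias and satisfies $\|K\|_2^2=1+2k$. Thus (i) follows from (1.3).

We have $f-1\ge\epsilon k/2$ for $|x|\le1/(6k^2)$, so $\|f-1\|_p\ge\epsilon k^{1-2/p}/6$. For two independent choices, $\int ff'=1+Z/2n$, where $Z$ is binomial with parameters $k$ and $1/k$. Hence

$$E\Big(\int ff'\Big)^n\le Ee^{Z/2}\le\exp(e^{1/2}-1)<2,$$

and (4.2) follows.

*The case $p<2$.* Take $q=1+\gamma$ as in Section 2, and put $J=\lfloor k^q\rfloor$, so that $k\le J\le k^2$. Let $\beta=\frac18\epsilon(J/k)^{1/2}$. For $\sigma\in\{-1,1\}^J$ define

$$f_\sigma=1+b+w_\sigma,\qquad b=\beta(F_{2J}-1),\qquad w_\sigma=\frac\epsilon{16}\sum_{u=1}^J\sigma_u\cos2\pi ux .$$

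The absolute sum of the Fourier coefficients of $b$ is at most $2J\beta\le\epsilon k^{5/2}/4\le\frac14$. That of $w_\sigma$ is at most $\frac1{16}$. So $\frac12\le f_\sigma\le2$. Let $\mathcal G$ be the set of these densities.

For $1\le|u|\le J$ we have $\hat b(u)\ge\beta/2$ and $|\hat w_\sigma(u)|=\epsilon/32\le\beta/4$. Define $\hat K(u)=\hat w_\sigma(u)/\hat f_\sigma(u)$ for these $u$, $\hat K(0)=1$, and $\hat K(u)=0$ otherwise. Then $|\hat K(u)|\le(k/J)^{1/2}$ for $u\ne0$, so $\|K\|_2^2\le3k$. Also $K*f_\sigma=1+w_\sigma$, so the bias is $-b$. Since $\|F_{2J}\|_p\le(2J)^{1/p'}$,

$$\|b\|_p\le3\beta J^{1/p'}=\tfrac38\epsilon J^{1/q}k^{-1/2}\le\epsilon k^{1/2}.$$

This proves (i).

Now let $\sigma$ be uniform, and let $\sigma'$ be drawn from its posterior distribution given the sample. Two densities that differ in one sign have $\chi^2$ divergence at most $1/(64n)$. By Pinsker's inequality, the corresponding laws of the sample are within $\frac12$ in total variation. Hence $P[\sigma'_u\ne\sigma_u]\ge\frac14$ for each $u$.

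Put $W=w_\sigma-w_{\sigma'}$. It follows that $E\int W^2\ge cJ\epsilon^2$. Both sign vectors are uniform, so $E\int W^4\le16E\int w_\sigma^4\le CJ^2\epsilon^4$. By Hölder's inequality,

$$E\|W\|_1\ge\Big(E\int W^2\Big)^{3/2}\Big(E\int W^4\Big)^{-1/2}\ge c\,\epsilon J^{1/2}.$$

The vectors $\sigma$ and $\sigma'$ have the same joint law with the sample, so $E\|W\|_1\le2E\|\tilde f-f_\sigma\|_p$. Since $J\ge k^{1+\gamma}/2$, this proves (4.2). ∎

The conclusion does not depend on the particular definition (1.2). For $p<2$ we have $E\|f_{n,K}-f\|_p\le\rho(K,f)$. For $p>4$ the kernels above are bounded by $3k$ and have degree at most $k^2$. Bernstein's inequality on a grid of $O(k^2)$ points then gives $E\|f_{n,K}-f\|_\infty\le C(k\log n/n)^{1/2}$.

THEOREM 4B. *Necessity of a logarithm. Let $1\le p\le\infty$, let $N$ be an integer with $2\le N\le e^n$, and put $a=(n^{-1}\log N)^{1/2}$. Each of the densities $1$ and $1+a\cos2\pi ux$, $1\le u\le N$, has a kernel with $\|K\|_1\le\sqrt3$ and $\rho(K,f)\le\sqrt6\,\epsilon$. Every estimate has expected $L_p$ error at least $a/4\pi$ at one of them.*

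PROOF. The kernels $1$ and $1+2\cos2\pi ux$ have no bias, and the first assertion follows from (1.3). For $u$ uniformly distributed, the left side of (4.1) equals

$$1+N^{-1}\{(1+a^2/2)^n-1\}\le1+N^{-1/2}.$$

Finally $\|a\cos2\pi ux\|_p\ge2a/\pi$. ∎

Taking $N=n$ and $T=n^2$ shows that the factor $\ell^{1/2}$ in (2.3) has the right order for $2\le p<4$. Taking $N=\lfloor e^n\rfloor$ shows that, without some condition of regularity, the price is at least of order $n^{1/2}$.

**5. Estimation of the mode.** Let $d=1$ and $A<\infty$. In Parzen's analysis [11, Section 5], the error of the mode of $f_{n,K}$ is governed by that of its derivative, whose standard deviation has the order $\epsilon\|K'\|_2$. For continuously differentiable $f$ we accordingly define

$$R'_A(f)=\inf_{\|K\|_1\le A}\{\|K*f'-f'\|_\infty+\epsilon\|K'\|_2\}+\epsilon+\|F_T*f'-f'\|_\infty, \tag{5.1}$$

where $K$ ranges over absolutely continuous kernels. Let $Q'(f)$ be $\epsilon$ plus the same infimum taken over $K\in\mathcal P$. Replacing $K$ by $F_T*K$ shows that $Q'(f)\le R'_A(f)$.

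Form $\mathcal C$ from the functions (3.4), with $\partial$ equal to differentiation, and retain only its continuously differentiable members. Choose $f_n^*$ by (1.7) with $Q'$ in place of $Q$. Let $\theta_n^*$ be a point at which $f_n^*$ is greatest.

THEOREM 5A. *Error of the selected mode. Let $f\in\mathcal F$ be continuously differentiable. Suppose that for some $\theta$ and some $\nu>0$,*

$$f(\theta)-f(x)\ge\nu|x-\theta|^2\quad\text{for all }x, \tag{5.2}$$

*distance being measured on the circle. Then, with probability at least $1-1/n$,*

$$|\theta_n^*-\theta|\le C\nu^{-1}A^2\ell^2R'_A(f). \tag{5.3}$$

REMARK. The comparison here is with the best uniform bound on the error of the derivative. The mode of a particular kernel estimate may do better if its bias happens to vanish at $\theta$.

PROOF. Suppose $f\in\mathcal C$, and put $g=f_n^*$, $D=f-g$ and $r=2Q'(f)$. By (5.2) we have $\nu\le4M$, so (5.3) is trivial if $r>1$.

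If $r\le1$, there are $K,L\in\mathcal K_V$, with $\epsilon V\le2r$, such that $\|K*f'-f'\|_\infty\le r$ and $\|L*g'-g'\|_\infty\le r$. Apply (3.6) to $D'$ and use Lemma 3b. Exactly as in (3.7),

$$\|D'\|_\infty\le CA^2\ell^2r .$$

Since $g(\theta_n^*)\ge g(\theta)$,

$$\nu|\theta_n^*-\theta|^2\le f(\theta)-f(\theta_n^*)\le D(\theta)-D(\theta_n^*)\le\|D'\|_\infty|\theta_n^*-\theta|,$$

and (5.3) follows. ∎
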